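\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Constrained monotone mean--variance investment-reinsurance with finitely many treaties: sharp bounds and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds what a monotone mean--variance (MMV) insurer can gain in the Cram\'er--Lundberg model with bounded claims. She trades stocks continuously under a convex cone constraint, but may sign only $n$ proportional reinsurance treaties, which start and end at stopping times. Let $\kappa>0$ be the maximal squared Sharpe ratio of the stocks and $I$ the Cram\'er exponent of an underwriting loss. For constant coefficients, zero interest and $1\le n=o(T)$, her optimal gain grows with the horizon $T$ at the exponential rate $\max\{\kappa,\kappa/2+I\}$, strictly below the rate under continuous revision. The next term of its logarithm has order $n$ if $\kappa>2I$. If $\kappa\le2I$, we find its exact coefficient on the scale $n^{2/3}T^{1/3}$. Still for constant coefficients, positive interest reduces the rate to $\kappa$, and keeping a fixed fraction of the unrestricted gain takes of order $T^2$ treaties. The upper bounds hold for random coefficients with squared Sharpe ratio at most $\kappa$ and a nonnegative deterministic interest rate. The MMV and mean--variance values agree for every $n$, but can separate exponentially when the treaty dates are fixed in advance.
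\end{abstract}

\section{Introduction}

The monotone mean--variance (MMV) criterion of Maccheroni et al.~\cite{MMRT} repairs the classical mean--variance (MV) criterion, which may prefer less wealth to more. With continuous prices, the repair does not change the optimum; see Strub and Li~\cite{SL}, Du and Strub~\cite{DS}, and Hu, Shi and Xu~\cite{HSX}. With jumps it may; see Li, Liang and Pang~\cite{LLP}, and \v{C}ern\'y, Ruf and Schweizer~\cite{CRS}, who solve the MMV problem for general independent returns.

Li, Guo and Tian~\cite{LGT} solve the MMV investment-reinsurance problem in the Cram\'er--Lundberg model with deterministic coefficients. Shi and Xu~\cite{SX} allow random coefficients and cone constraints. They show that the optimal gain over the riskless strategy is $(Y-1)/(2\theta)$ under both criteria, where $\theta$ is the risk aversion and $Y$ is the initial value of a backward stochastic differential equation (BSDE). For constant coefficients,
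\[
\log Y=(\kappa+\kappa_I)T,
\]
where $\kappa$ and $\kappa_I$ are the squared Sharpe ratios of investment and of underwriting.

The optimal retention in these papers changes at every instant. A reinsurance treaty, unlike a stock position, has to be negotiated. We therefore ask how much of the result of~\cite{SX} survives when stocks are traded continuously but at most $n$ treaties may be signed. Let $Y_n$ be the resulting analogue of $Y$, and let $I\le\kappa_I/2$ be the Cram\'er exponent of an underwriting loss. For constant coefficients with $\kappa>0$ and interest rate $r\ge0$, we prove that, as $T\to\infty$ with $1\le n=o(T)$,
\begin{equation}\label{summary}
\log Y_n=
\begin{cases}
\kappa T+\Theta(n), & \kappa>2I\ \text{ or }\ r>0,\\[2pt]
\kappa T+\ell_nT^{1/3}+o(n^{2/3}T^{1/3}), & \kappa=2I,\ r=0,\\[2pt]
(\kappa/2+I)T+\ell_{n-1}T^{1/3}+o(n^{2/3}T^{1/3}), & \kappa<2I,\ r=0.
\end{cases}
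\end{equation}
The constants $\ell_k$ are given by the explicit recursion \eqref{ell}. Thus the two sources of profit no longer add up: underwriting can raise the growth rate only at the price of half the rate of investment. We also prove that $\log(Y/Y_n)$ has exact order $T^2/(n+T)$ for all $n$ and $T$. All our upper bounds on $Y_n$ hold with the random coefficients of~\cite{SX}, provided $r\ge0$ and $\kappa$ bounds the squared Sharpe ratio. Finally, the equality of the MMV and MV values survives for every $n$, but it depends on the right to cancel a treaty at a stopping time.

Discrete revision has been studied before with other aims. Dickson and Waters~\cite{DW} choose the retention yearly to minimize a ruin probability. Fukasawa~\cite{Fu} and Cai et al.~\cite{CFRT} optimize hedging dates on a fixed horizon as $n\to\infty$, and the order $1/n$ of the loss is familiar from that work. These results do not cover \eqref{summary}, where treaties are scarce and interact with a continuously traded asset. The idea of a strip of cube-root width comes from the small deviation estimates of Mogul'skii~\cite{Mo}, as applied to branching random walks by Fang and Zeitouni~\cite{FZ} and Faraud, Hu and Shi~\cite{FHS}. Our process is controlled, which changes the constant and requires a bound over all strategies. We obtain that bound from an explicit family of convex subsolutions.

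Section~\ref{fm} sets up the problem. Section~\ref{heur} guesses the answer, and Section~\ref{ver} proves it. Section~\ref{link} treats the MV criterion, and Section~\ref{conc} records what remains open.

\section{Problem formulation}\label{fm}

Let $W$ be a multidimensional Brownian motion and $S$ an independent compound Poisson process, with their augmented natural filtration. A prime on a vector or matrix denotes transposition, and $x^+=\max\{x,0\}$.

\subsection{The insurance and financial model}

We use the model of~\cite{SX}. The aggregate claim process $S$ has intensity $\lambda>0$ and claim law $\nu$ supported in a bounded interval $[0,\bar y]$. Put $b_Y=\int y\,\nu(\mathrm dy)>0$ and $\sigma_Y^2=\int y^2\nu(\mathrm dy)$. If $\eta_r>0$ is the reinsurer's loading, one unit of retention earns
\[
U_t=ct-S_t,\qquad c=(1+\eta_r)\lambda b_Y .
\]
Its mean rate and squared Sharpe ratio are
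\[
b=c-\lambda b_Y>0,\qquad \kappa_I=\frac{b^2}{\lambda\sigma_Y^2}.
\]
With amounts $u_t\in\R^m$ in the stocks and retention $q_t$, the wealth satisfies
\[
\mathrm dX_t=(r_tX_t+a)\dd t+u_t'(\mu_t\dd t+\sigma_t\dd W_t)+q_t\dd U_t,\qquad X_0=x,
\]
where $a$ is a constant. The coefficients are bounded on $[0,\infty)$. The rate $r\ge0$ is deterministic, $\mu$ and $\sigma$ are predictable, and $\sigma\sigma'$ is uniformly positive definite. Given a closed convex cone $\Pi\subset\R^m$, let $\cU$ be the set of predictable, square-integrable pairs $(u,q)$ on $[0,T]$ with $u\in\Pi$ and $q\ge0$.

Throughout, $\kappa>0$ is a constant such that
\begin{equation}\label{sharpe}
u'\mu_t\le\sqrt\kappa\,|\sigma_t'u|\qquad\text{for all }u\in\Pi,\ t\ge0 .
\end{equation}
By the \emph{constant case} we mean that $r,\mu,\sigma$ are deterministic constants and equality holds in \eqref{sharpe} for some $u\ne0$. In that case there is $u_*\in\Pi$ with $u_*'\mu=|\sigma'u_*|^2=\kappa$. The process
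\[
Z_t=u_*'(\mu t+\sigma W_t)
\]
is then a Brownian motion whose drift and variance rate both equal $\kappa$.

\subsection{A family of reinsurance strategies}

\begin{definition}
For $n\ge1$, the class $\cU_n$ consists of those $(u,q)\in\cU$ for which
\[
q=\sum_{i=1}^nq_i\mathbf 1_{(\alpha_i,\bar\alpha_i]},
\]
where $0\le\alpha_1\le\bar\alpha_1\le\dots\le\alpha_n\le\bar\alpha_n\le T$ are stopping times and $q_i>0$ is $\mathcal F_{\alpha_i}$-measurable. We call the $i$th summand the $i$th treaty.
\end{definition}

A treaty may be empty. Between treaties all claims are ceded, and these periods are not counted. The class $\cU_n$ is closed under multiplication by positive constants. It is also closed under stopping at a stopping time $\iota$: replace each date by its minimum with $\iota$, and replace $q_i$ by $1$ on $\{\alpha_i\ge\iota\}$.

\subsection{The monotone mean--variance problem}

For $\theta>0$, our problem is
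\begin{equation}\label{MMV}
\sup_{(u,q)\in\cU_n}V(X_T),\qquad
V(X)=\inf_{\Lambda}\Big\{\E[\Lambda X]+\frac{\E[\Lambda^2]-1}{2\theta}\Big\},
\end{equation}
where $\Lambda$ ranges over the square-integrable probability densities. The smaller class of densities used in~\cite{SX} gives the same infimum. Indeed, by martingale representation it contains every density bounded away from $0$ and $\infty$, and these are dense in $L^2$ among densities.

Put $h_t=\exp\int_t^Tr_s\dd s$ and $\bar x=xh_0+a\int_0^Th_t\dd t$. Define the \emph{gap}
\begin{equation}\label{gap}
G_t=1-\int_0^th_s\big[u_s'(\mu_s\dd s+\sigma_s\dd W_s)+q_s\dd U_s\big].
\end{equation}
Then $X_T=\bar x+1-G_T$ and $\E\sup_{t\le T}G_t^2<\infty$. The gap has no negative jumps. The following reduction is known; see~\cite{Ce} and~\cite[Proposition 2.3]{CRS}.

\begin{lemma}\label{reduce}
Let $\mathcal C\subset\cU$ contain $0$ and be closed under multiplication by positive constants. Define
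\[
\frac1{Y(\mathcal C)}=\inf_{\mathcal C}\E[(G_T^+)^2],\qquad
\frac1{\widehat Y(\mathcal C)}=\inf_{\mathcal C}\E[G_T^2].
\]
Then the suprema over $\mathcal C$ of $V(X_T)$ and of $\E X_T-\frac\theta2\operatorname{Var}X_T$ are, respectively,
\[
\bar x+\frac{Y(\mathcal C)-1}{2\theta}\qquad\text{and}\qquad
\bar x+\frac{\widehat Y(\mathcal C)-1}{2\theta}.
\]
\end{lemma}

\begin{proof}
Pointwise minimization over $\Lambda\ge0$ gives, for every $\zeta\in\R$,
\[
V(X)\ge\zeta-\frac1{2\theta}-\frac\theta2\E[((\zeta-X)^+)^2].
\]
Equality holds when $\zeta$ is chosen so that $\theta(\zeta-X)^+$ is a density. Apply this to $X=X_T-\bar x$. For $\zeta>0$, scaling shows that the supremum of the right side over $\mathcal C$ is $\zeta-1/(2\theta)-\theta\zeta^2/(2Y(\mathcal C))$. This is largest at $\zeta=Y(\mathcal C)/\theta$, and values $\zeta\le0$ give less. The MV functional has the same representation without the positive part.
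\end{proof}

We write $Y_n=Y(\cU_n)$ and $Y=Y(\cU)$. By the main theorem of~\cite{SX}, $Y$ is the initial value of their BSDE, which gives $Y=e^{(\kappa+\kappa_I)T}$ in the constant case.

\section{Candidate growth rate: a heuristic derivation}\label{heur}

The informal reasoning in this section only motivates the definitions \eqref{R}--\eqref{ell}. No proof relies on it.

While a treaty is running, the natural state variable is $z=G/(hq)$. Let $\tau$ be the time left. Suppose the minimal expected loss has the form $e^{-\gamma\tau}(hq)^2f(z)$ with $f$ convex. Optimizing over $u$ in the dynamic programming equation leads to $\cR_tf=\gamma$, where
\begin{equation}\label{R}
\cR_tf(z)=\frac{\kappa f'(z)^2}{2f(z)f''(z)}+\frac{cf'(z)}{f(z)}
-\lambda\int\Big(\frac{f(z+y)}{f(z)}-1\Big)\nu(\mathrm dy)
-r_t\Big(\frac{zf'(z)}{f(z)}-2\Big).
\end{equation}

Take $r=0$. If the gap is much larger than the retention, then $f(z)\approx z^2$ and the rate is $\kappa$. If the gap is to remain comparable with the retention, we try $f(z)=e^{sz}$. The rate is then $\kappa/2+\Phi(s)$, where
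\[
\Phi(s)=cs-\lambda\int(e^{sy}-1)\,\nu(\mathrm dy).
\]
This strictly concave function has a unique maximizer $s_*>0$. Define
\begin{equation}\label{const}
\begin{gathered}
I=\Phi(s_*),\qquad \gamma=\max\{\kappa,\ \kappa/2+I\},\\
v=\lambda s_*^2\int y^2e^{s_*y}\nu(\mathrm dy),\qquad
\beta=\frac{\pi^2(\kappa+v)^2}{2v}.
\end{gathered}
\end{equation}
Our candidate rate is $\gamma$. Since $\Phi(s)\le bs-\lambda\sigma_Y^2s^2/2$ for $s\ge0$, we have $I\le\kappa_I/2$, and so $\gamma<\kappa+\kappa_I$.

Multiplying the claims and $c$ by $s_*$, and dividing $q$ by $s_*$, leaves $Y_n$, $\kappa_I$ and the constants \eqref{const} unchanged. \emph{We assume from now on that $s_*=1$.}

For the next term, let $\kappa\le2I$. Suppose the insurer stops when $z$ reaches $0$, and signs a larger treaty when $z$ exceeds $D$. On the strip $(0,D)$, the function
\[
e^z\sin^{(\kappa+v)/v}(\pi z/D)
\]
has rate approximately $\gamma+\beta/D^2$. Crossing the strip uses up a treaty and carries a weight of about $e^{-D}$. If $k$ spare treaties reduce the loss by the factor $\exp(-\ell_k\tau^{1/3})$, we therefore expect
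\[
D=(\ell_k-\ell_{k-1})\tau^{1/3},\qquad
\frac\beta{D^2}=\frac{\mathrm d}{\mathrm d\tau}\big(\ell_k\tau^{1/3}\big).
\]
Accordingly, define $\ell_k$ and $d_k$ by
\begin{equation}\label{ell}
\ell_0=0,\qquad d_k=\ell_k-\ell_{k-1}>0,\qquad \ell_kd_k^2=3\beta\quad(k\ge1).
\end{equation}

We record some exact consequences of \eqref{ell}. The difference $\ell_k^{3/2}-\ell_{k-1}^{3/2}$ lies between $\sqrt{3\beta}$ and $\frac32\sqrt{3\beta}$. Hence $\ell_k\to\infty$, $d_k\downarrow0$, and the difference tends to its upper bound. It follows that
\begin{equation}\label{ellbound}
d_k\le\ell_1=(3\beta)^{1/3}\le\ell_k\le(27\beta/4)^{1/3}k^{2/3}\qquad(k\ge1),
\end{equation}
and that the last two expressions are asymptotically equivalent.

\section{Sharp bounds for the problem \eqref{MMV}}\label{ver}

The first lemma turns test functions into bounds over all strategies. Each treaty is charged for the ratio between its test function and $z^2$.

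\begin{lemma}\label{verif}
Let $\tau_0\ge0$ and $A_0(\tau)=\kappa\tau$. For $k=1,\dots,n$, let $A_k(\tau)$ be of class $C^1$ and $f_k(\tau,z)$ of class $C^{1,2}$, for $\tau\ge\tau_0$ and $z>0$. Suppose that $\partial_z^2f_k>0$ and that, for all $t,\tau,z$,
\begin{equation}\label{conds}
A_k'\ge\kappa,\qquad
z^2\le f_k\le e^{A_k-A_{k-1}}z^2,\qquad
\cR_tf_k+\partial_\tau\log f_k\le A_k'.
\end{equation}
Then $\log Y_n\le A_n(T+\tau_0)$.
\end{lemma}

\begin{proof}
Fix $(u,q)\in\cU_n$ and $\varepsilon\in(0,1)$, and let $\iota=\inf\{t:G_t\le\varepsilon\}\wedge T$. As $G$ has no negative jumps, $G\ge\varepsilon$ on $[0,\iota]$ and
\begin{equation}\label{stop}
G_\iota^2\le(G_T^+)^2+\varepsilon^2 .
\end{equation}
We now work on $[0,\iota]$, with all treaty dates truncated at $\iota$. Put $\tau_t=T-t+\tau_0$ and $P^k_t=e^{-A_k(\tau_t)}G_t^2$. Where $q=0$, the drift of $G^2$ is at least
\[
h^2|\sigma'u|^2-2\sqrt\kappa\,Gh|\sigma'u|\ge-\kappa G^2 .
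\]
So every $P^k$ has nonnegative drift outside the treaties.

On $[\alpha_i,\bar\alpha_i]$ put $k=n-i+1$, $Q_t=h_tq_i$, $z_t=G_t/Q_t$ and
\[
F^k_t=e^{-A_k(\tau_t)}Q_t^2f_k(\tau_t,z_t).
\]
By \eqref{conds}, $P^k\le F^k\le P^{k-1}$. The function $f=f_k(\tau,\cdot)$ is positive and convex with $f(0+)=0$, so $f'>0$. Write $s=|\sigma'u|/q_i$, and note that $\mathrm dQ=-rQ\dd t$. By It\^o's formula and \eqref{sharpe}, the drift of $F^k$ divided by $e^{-A_k}Q^2$ is at least
\[
A_k'f-\partial_\tau f+\tfrac12s^2f''-\sqrt\kappa\,sf'-cf'
+\lambda\int\big(f(z+y)-f(z)\big)\nu(\mathrm dy)+r(zf'-2f).
\]
Its minimum over $s$ is $f\,(A_k'-\partial_\tau\log f-\cR_tf)\ge0$.

All these processes are dominated by a constant times $\sup_tG_t^2$. Localization and dominated convergence therefore give, with $\bar\alpha_0=0$,
\[
\E P^k_{\bar\alpha_{i-1}}\le\E P^k_{\alpha_i}\le\E F^k_{\alpha_i}
\le\E F^k_{\bar\alpha_i}\le\E P^{k-1}_{\bar\alpha_i}.
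\]
Combining these for $i=1,\dots,n$ yields
\[
e^{-A_n(T+\tau_0)}\le\E P^0_{\bar\alpha_n}\le\E P^0_\iota\le\E G_\iota^2 .
\]
Use \eqref{stop} and let $\varepsilon\downarrow0$.
\end{proof}

We next construct the test functions.

\begin{lemma}\label{test}
\textup{(i)} Suppose $\kappa>2I$ or $\inf_tr_t>0$. There are a constant $C_0$ and a smooth $f$ on $(0,\infty)$ with $f''>0$, $z^2\le f\le e^{C_0}z^2$ and $\cR_tf\le\kappa$ for all $t$.

\textup{(ii)} Suppose $\kappa\le2I$, and let $\eta\in(0,1)$. There are constants $C_0,D_0>0$ and $c_0\ge0$, with $c_0>0$ if $\kappa<2I$, and functions $f_D(z)$, smooth in $D\ge D_0$ and $z>0$, such that
\[
f_D''>0,\qquad z^2\le f_D\le e^{C_0+D}z^2,\qquad 0\le\partial_D\log f_D\le1 .
\]
Moreover, at each $(D,z)$, one of the following holds for all $t$:
\begin{align}
&\cR_tf_D\le\gamma+(1+\eta)\beta/D^2\quad\text{and}\quad\partial_D\log f_D\le\eta;\label{inner}\\
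&\cR_tf_D\le\gamma-c_0.\label{outer}
\end{align}
\end{lemma}

\begin{proof}
\emph{A common construction.} For $B\ge8b/\kappa$, $p\ge0$ and $\rho>0$, let
\[
\psi(x)=\frac B{1+x^2}+\frac p{\rho^2+(x-1)^2}.
\]
Define $f$ through the parameter $w\in(0,\infty)$ by
\begin{equation}\label{param}
z=2w+\int_0^wx\psi(x)\dd x,\qquad
f(z)=4w^2\exp\int_0^w\psi(x)\dd x .
\end{equation}
Differentiation gives
\[
\frac{\mathrm dw}{\mathrm dz}=g(w):=\frac1{2+w\psi(w)}\le\frac12,\qquad
\frac{f'}f=\frac1w,\qquad \frac{f''}f=\frac{1-g(w)}{w^2}>0 .
\]
Since $z\ge2w$, the ratio $f/z^2$ is nondecreasing. It tends to $1$ as $z\downarrow0$. Hence
\begin{equation}\label{dist}
z^2\le f(z)\le z^2\exp\int_0^\infty\psi(x)\dd x\le z^2e^{B\pi/2+p\pi/\rho}.
\end{equation}

For $w>0$ and $0\le g\le\frac12$, set
\[
R(w,g)=\frac\kappa{2(1-g)}+\frac cw
-\lambda\int\Big[\exp\Big(\int_0^y\frac{\mathrm dx}{w+gx}\Big)-1\Big]\nu(\mathrm dy).
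\]
This function is smooth and increasing in $g$, and
\begin{equation}\label{ends}
R(w,0)=\frac\kappa2+\Phi(1/w),\qquad
R(w,\tfrac12)=\kappa+\frac bw-\frac{\lambda\sigma_Y^2}{4w^2}.
\end{equation}
Let $\hat g=\hat g(z)$ be the maximum of $\mathrm dw/\mathrm dz$ on $[z,z+\bar y]$. Then $w(z+x)\le w(z)+\hat gx$ for $0\le x\le\bar y$. Integrating $f'/f=1/w$, we obtain
\begin{equation}\label{RR}
\cR_tf(z)\le R(w,\hat g)-r_t\frac{z-2w}w\le R(w,\hat g).
\end{equation}

Let $w_-=\min\{\frac12,\lambda\sigma_Y^2/(4b)\}$ and $w_+=\max\{2,4b/\kappa\}$. We claim that
\begin{equation}\label{tails}
\cR_tf\le\kappa\qquad\text{if }w\le w_-\text{ or }w\ge w_+ .
\end{equation}
For $w\le w_-$ this follows from \eqref{ends} and \eqref{RR}. For $w\ge w_+$ we have $w\psi(w)\ge B/(2w)$. Using $f(z+y)-f(z)\ge yf'(z)$ in \eqref{R}, we get
\[
\cR_tf\le\kappa-\frac\kappa2\,\frac{w\psi(w)}{1+w\psi(w)}+\frac bw
\le\kappa-\min\Big\{\frac\kappa4,\frac{\kappa B}{8w}\Big\}+\frac bw\le\kappa .
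\]
In the remaining range,
\begin{equation}\label{small}
\hat g\le C_1/B\qquad\text{if }w_-\le w\le w_+,
\end{equation}
where $C_1$ is the maximum of $(1+x^2)/x$ on $[w_-,w_++\bar y/2]$.

\smallskip
\emph{Proof of \textup{(i)}.} Take $p=0$. If $\kappa>2I$, then $R(w,0)\le\kappa/2+I<\kappa$. By \eqref{RR}, \eqref{small} and uniform continuity, $\cR_tf\le\kappa$ for $w\in[w_-,w_+]$ once $B$ is large. If instead $r_t\ge r_*>0$, choose $B$ so large that
\[
z-2w=\tfrac B2\log(1+w^2)\ge b/r_*\qquad\text{for }w\ge w_- .
\]
Then \eqref{ends} and \eqref{RR} give $\cR_tf\le\kappa$ for $w\ge w_-$. In both cases \eqref{dist} and \eqref{tails} finish the proof.

\smallskip
\emph{Proof of \textup{(ii)}.} Now $\gamma=\kappa/2+I$. Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^4/(1-\varepsilon)\le1+\eta$. Let $f_D$ be given by \eqref{param} with
\[
p=\frac{(1+\varepsilon)^2(\kappa+v)}{(1-\varepsilon)v},\qquad \rho=\frac{p\pi}D .
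\]
The constant $B$ will be chosen independently of $D$. Then \eqref{dist} gives the two-sided bound with $C_0=B\pi/2$.

We have $\Phi'(1)=0$, $\Phi''(1)=-v$ and $\partial_gR(1,0)=(\kappa+v)/2$. So, for small $\xi\in(0,\eta/2)$ and large $B$, Taylor's formula and \eqref{small} give
\begin{equation}\label{taylor}
R(w,\hat g)\le\gamma-\frac{(1-\varepsilon)v}2(w-1)^2+\frac{(1+\varepsilon)(\kappa+v)}2\,\hat g
\qquad\text{if }|w-1|\le\xi .
\end{equation}
To estimate $\hat g$ in this range, use $g(x)\le(\rho^2+(x-1)^2)/(px)$ for $x\in[w,w+\bar y\hat g]$. This gives
\[
p(1-\xi)\hat g\le\rho^2+(|w-1|+\bar y\hat g)^2
\le\rho^2+(w-1)^2+\Big(2\xi\bar y+\frac{\bar y^2C_1}B\Big)\hat g .
\]
After decreasing $\xi$ and increasing $B$, we have $\hat g\le(1+\varepsilon)(\rho^2+(w-1)^2)/p$. Insert this in \eqref{taylor}. The terms in $(w-1)^2$ cancel, leaving
\[
\cR_tf_D\le\gamma+\frac{(1-\varepsilon)v\rho^2}2
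=\gamma+\frac{(1+\varepsilon)^4}{1-\varepsilon}\,\frac\beta{D^2}
\qquad\text{if }|w-1|\le\xi .
\]
This gives the first half of \eqref{inner} for $|w-1|\le\xi$.

Fix $\xi$. On the compact set $\{w\in[w_-,w_+]:|w-1|\ge\xi\}$ we have $R(w,0)\le\gamma-2c_1$ for some $c_1>0$. Increasing $B$ once more gives $\cR_tf_D\le\gamma-c_1$ there. With \eqref{tails}, this proves \eqref{outer} for $|w-1|\ge\xi$, with $c_0=\min\{c_1,\gamma-\kappa\}$.

Finally, differentiating both identities in \eqref{param} at fixed $z$ gives
\[
\partial_D\log f_D=\int_0^w\Big(1-\frac xw\Big)\partial_D\psi(x)\dd x,\qquad
\partial_D\psi(x)=\frac{2\rho^3}{\pi(\rho^2+(x-1)^2)^2}.
\]
The function $\partial_D\psi$ is a probability density on $\R$, so $0\le\partial_D\log f_D\le1$. Under this density, $|x-1|$ has mean $2\rho/\pi=2p/D$. If $0\le x\le w\le1+\xi$, then $1-x/w\le\xi+|x-1|$. Hence
\[
\partial_D\log f_D\le\xi+2p/D\le\eta\qquad\text{for }|w-1|\le\xi,\quad D\ge D_0:=4p/\eta.\qedhere
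\]
\end{proof}

The last lemma provides the investment rule used inside a strip.

\begin{lemma}\label{strip}
Consider the constant case with $\kappa\le2I$, and let $\delta\in(0,1)$. There are $M,D_1\ge1$ and positive, bounded, Lipschitz functions $\chi_D$, $D\ge D_1$, with the following property. Suppose
\[
\mathrm dz_t=-\chi_D(z_{t-})\dd Z_t-\mathrm dU_t,\qquad z_0\in(0,D),
\]
and let $\iota$ be the exit time from $(0,D)$. Then, for every $L>0$,
\begin{equation}\label{stripbound}
\E\exp\Big\{z_{\iota\wedge L}+\Big(\gamma+\frac{(1-\delta)\beta}{D^2}\Big)(\iota\wedge L)\Big\}\le Me^{z_0}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $(1+2\varepsilon)^{-2}>1-\delta$. The function
\[
\varphi(x)=\frac{\kappa+v}v\log\sin\frac{\pi(x+\varepsilon)}{1+2\varepsilon}
\]
is smooth on $[0,1+\varepsilon/2]$. Since $\csc^2-\cot^2=1$, it satisfies
\begin{equation}\label{ode}
v(\varphi')^2+(\kappa+v)\varphi''=-\frac{2\beta}{(1+2\varepsilon)^2}.
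\end{equation}
For $D\ge2\bar y/\varepsilon$, let $F(z)=\exp(z+\varphi(z/D))$ on $[0,D+\bar y]$. On $[0,D]$ put
\[
e_1=\varphi'(z/D)/D,\qquad e_2=\varphi''(z/D)/D^2,\qquad \chi_D(z)=1-e_1 .
\]
Extend $\chi_D$ continuously by constants. It is positive for large $D$.

Apply the generator of $z$ to $F$ and divide by $F$. Uniformly on $[0,D]$, the investment part is
\[
\frac\kappa2\chi_D^2\big((1+e_1)^2+e_2\big)-\kappa\chi_D(1+e_1)
=-\frac\kappa2+\frac\kappa2e_2+O(D^{-3}).
\]
The insurance part is
\[
-c(1+e_1)+\lambda\int\big(e^{(1+e_1)y+e_2y^2/2+O(D^{-3})}-1\big)\nu(\mathrm dy)
=-I+\frac v2(e_1^2+e_2)+O(D^{-3}).
\]
By \eqref{ode}, their sum is at most $-\gamma-(1-\delta)\beta/D^2$ for large $D$. Hence $e^{(\gamma+(1-\delta)\beta/D^2)t}F(z_t)$, stopped at $\iota\wedge L$, is a supermartingale. The stopped process $z$ stays in $[0,D+\bar y]$. There $F(z)e^{-z}$ lies between two positive constants independent of $D$, and \eqref{stripbound} follows.
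\end{proof}

We can now state the main result. Its positive constants $C$ and $C_\delta$ depend only on $\lambda,\nu,\eta_r,\kappa$, the bounds on $r$ and, where indicated, $\delta$.

\begin{theorem}\label{main}
Let $n\ge1$ and $T>0$. The upper bounds below hold for the general model of Section~\ref{fm}, with $r\ge0$ and \eqref{sharpe}. The lower bounds hold in the constant case.
\begin{enumerate}
\item[\textup{(a)}] Suppose $\kappa>2I$ or $\inf_tr_t>0$. Then
\begin{align*}
\log Y_n&\le\kappa T+Cn,\\
\log Y_n&\ge\kappa T+n/C\qquad\text{if }n\le T .
\end{align*}
\item[\textup{(b)}] Suppose $\kappa\le2I$. Put $j=n$ if $\kappa=2I$, and $j=n-1$ if $\kappa<2I$. For every $\delta>0$,
\begin{align*}
\log Y_n&\le(\kappa/2+I)T+(\ell_j+\delta n^{2/3})T^{1/3}+C_\delta n,\\
\log Y_n&\ge(\kappa/2+I)T+(\ell_j-\delta n^{2/3})T^{1/3}-C_\delta n\qquad\text{if }r=0 .
\end{align*}
\item[\textup{(c)}] Whatever the sign of $\kappa-2I$,
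\[
(\kappa+\kappa_I)T-\frac{CT^2}{n+T}\le\log Y_n\le(\kappa+\kappa_I)T-\frac{T^2}{C(n+T)} .
\]
\end{enumerate}
\end{theorem}

If $n=o(T)$, then $n=o(n^{2/3}T^{1/3})$, so (a) and (b) give \eqref{summary}. In the constant case, (c) has two consequences as $T\to\infty$. The growth rate $\kappa+\kappa_I$ of~\cite{SX} is attained if and only if $n/T\to\infty$. The ratio $Y_n/Y$ stays bounded away from zero if and only if $n/T^2$ does.

\begin{proof}
We divide the proof into four claims.

\medskip\noindent
\textbf{Claim 1.} The upper bounds in (a) and (b) hold.

For (a), apply Lemma~\ref{verif} with $\tau_0=0$, $A_k=\kappa\tau+kC_0$, and every $f_k$ equal to the function in Lemma~\ref{test}(i).

For (b), fix $\eta\in(0,1)$ and take the family in Lemma~\ref{test}(ii). For $k\ge1$, let $D=D_0+d_k\tau^{1/3}$. Then
\[
\frac\beta{D^2}\le\frac{\ell_k}{3\tau^{2/3}},\qquad
0\le\frac{\mathrm dD}{\mathrm d\tau}\le\frac{\ell_k}{3\tau^{2/3}} .
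\]
So each of \eqref{inner} and \eqref{outer} implies
\begin{equation}\label{rate}
\cR_tf_D+\partial_\tau\log f_D\le\gamma+\frac{(1+2\eta)\ell_k}{3\tau^{2/3}} .
\end{equation}
If $\kappa=2I$, then $\gamma=\kappa$, and \eqref{conds} holds with $\tau_0=1$ and
\[
f_k=f_{D_0+d_k\tau^{1/3}},\qquad
A_k=\gamma\tau+(1+2\eta)\ell_k\tau^{1/3}+k(C_0+D_0).
\]

If $\kappa<2I$, we give the last treaty a wider strip. Put $\tilde\eta=6\beta\eta+\sqrt\eta$ and
\begin{gather*}
f_1=f_{D_0+\eta^{-1/2}\tau^{1/3}},\qquad f_k=f_{D_0+d_{k-1}\tau^{1/3}}\quad(k\ge2),\\
A_k=\gamma\tau+\big(\tilde\eta+(1+2\eta)\ell_{k-1}\big)\tau^{1/3}+kC_2\quad(k\ge1),
\end{gather*}
where
\[
C_2=C_0+D_0+\sup_{\tau\ge0}\big\{\eta^{-1/2}\tau^{1/3}-(\gamma-\kappa)\tau\big\}<\infty .
\]
The first two conditions in \eqref{conds} hold for every $k$. The third follows from \eqref{rate} when $k\ge2$. For $k=1$, choose $\tau_0>0$ with $\eta^{-1/2}\tau_0^{-2/3}/3\le c_0$. Then $\cR_tf_1+\partial_\tau\log f_1$ is at most $\gamma+\tilde\eta/(3\tau^{2/3})$ under \eqref{inner}, and at most $\gamma$ under \eqref{outer}. So the third condition holds for $k=1$ as well.

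In both cases Lemma~\ref{verif} applies. Use $(T+\tau_0)^{1/3}\le T^{1/3}+\tau_0^{1/3}$ and \eqref{ellbound}, and take $\eta$ small in terms of $\delta$.

\medskip\noindent
\textbf{Claim 2.} The upper bound in (c) holds.

Let $z_*=\lambda\sigma_Y^2/b$. For the function $z^2$, the expression \eqref{R} equals
\[
\kappa+\kappa_I-\kappa_I(1-z_*/z)^2 .
\]
We perturb this function near $z_*$. Choose a smooth $\varphi:\R\to[0,1]$ that is constant outside $[-2,2]$ and has $\varphi''>0$ on $[-1,1]$. After multiplying it by a small constant, we may assume $\kappa z_*^4\sup|\varphi''|\le\kappa_I/8$. For small $\varepsilon>0$, let
\[
f(z)=z^2\exp\big\{\varepsilon^4\varphi(x)\big\},\qquad x=(z-z_*)/\varepsilon .
\]
Then
\[
\frac{f'}f=\frac2z+O(\varepsilon^3),\qquad
\frac{f''}f=\frac2{z^2}+\varepsilon^2\varphi''(x)+O(\varepsilon^3),
\]
and all the corrections vanish when $|x|>2$. In particular $f''>0$. Also
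\[
f(z+y)/f(z)\ge(1-\varepsilon^4)(1+y/z)^2,
\]
and $(1+\bar y/z)^2$ is at most a constant times $1+(1-z_*/z)^2$. Consequently, uniformly in $t$ and $z>0$,
\[
\cR_tf\le\kappa+\kappa_I-\frac{\kappa_I}2\Big(1-\frac{z_*}z\Big)^2
-\frac{\kappa z_*^2}2\varepsilon^2\varphi''(x)+O(\varepsilon^3).
\]
For $|x|\le1$, $\varphi''(x)$ is bounded below by a positive constant. For $|x|\ge1$, we have $|1-z_*/z|\ge\varepsilon/(2z_*)$, so the two subtracted terms total at least $\kappa_I\varepsilon^2/(16z_*^2)$. Hence there are $c_2,\varepsilon_0>0$, with $c_2\varepsilon_0^2\le\kappa_I$, such that
\[
\cR_tf\le\kappa+\kappa_I-c_2\varepsilon^2\qquad\text{for }\varepsilon\le\varepsilon_0 .
\]
Apply Lemma~\ref{verif} with $\tau_0=0$, $f_k=f$ and $A_k=(\kappa+\kappa_I-c_2\varepsilon^2)\tau+k\varepsilon^4$ for $k\ge1$. It gives
\[
\log Y_n\le(\kappa+\kappa_I)T-c_2\varepsilon^2T+n\varepsilon^4 .
\]
Take $\varepsilon^2=\min\{\varepsilon_0^2,c_2/2\}\,T/(n+T)$. Then $n\varepsilon^4\le c_2\varepsilon^2T/2$, and the claim follows.

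\medskip\noindent
\textbf{Claim 3.} The lower bounds in (a) and (c) hold.

Let $\mathrm dE_t=-E_t\dd Z_t$ with $E_0=1$. The strategy $hu=Eu_*$, $q=0$ has gap $E$, and
\begin{equation}\label{pure}
\E[E_t^2]=e^{-\kappa t}.
\end{equation}
We shall join strategies on successive intervals, scaling each by the positive part of the gap at the start of its interval. Since $(Z,U)$ has stationary independent increments, the factors by which they reduce $\E[(G^+)^2]$ multiply.

For (a), on a unit interval keep $hu=Eu_*$ and add a constant retention whose initial value of $hq$ is $\varepsilon$. The final gap is $E_1-\varepsilon\int_0^1e^{-rt}\dd U_t$. The variable $E_1$ and the integral are independent and have positive means. For small $\varepsilon>0$, the second moment of the gap is therefore $e^{-\kappa-c_3}$ with $c_3>0$. Use this strategy on $n$ unit intervals, and \eqref{pure} on $[n,T]$.

For (c), first let $\Delta=T/n\le1$. On an interval of length $\Delta$, take $hu=u_*$ and a constant retention whose initial value of $hq$ is $1/z_*$. The final gap is $1-K$, where $K=Z_\Delta+z_*^{-1}\int_0^\Delta e^{-rt}\dd U_t$. Both $\E K$ and $\E K^2$ equal $(\kappa+\kappa_I)\Delta+O(\Delta^2)$. Thus
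\[
\E(1-K)^2\le\exp\{-(\kappa+\kappa_I)\Delta+O(\Delta^2)\},
\]
and we join $n$ such intervals. If $n<T$, the bound follows from $Y_n\ge1$.

\medskip\noindent
\textbf{Claim 4.} The lower bound in (b) holds.

Here $h=1$. We first find a \emph{closing strategy} which uses $n-j$ treaties and, from a gap $G>0$ with time $\tau$ left, has expected loss $\E[(G_T^+)^2]\le e^{-\gamma\tau}G^2$. If $\kappa=2I$, use \eqref{pure}. If $\kappa<2I$, keep $q=G/2$ and $u=Gu_*/2$ fixed. Since $(1-x)^+\le e^{-x}$, the loss is at most
\begin{equation}\label{static}
G^2\,\E e^{-Z_\tau-U_\tau}=G^2e^{-(\kappa/2+I)\tau}.
\end{equation}

Fix $\delta\in(0,\frac13)$, and take $M$, $D_1$ and $\chi_D$ from Lemma~\ref{strip}. Choose $L_0>0$ and then $D_2\ge D_1$ such that
\[
Me^{-\delta\beta L_0}\le\tfrac12,\qquad 3\beta L_0/D_2\le\delta .
\]
We define a rule at each level $k\ge0$. Its inputs are the time left $\tau$, the retention $q$ and the ratio $z=G/q>0$. At level $0$, run the closing strategy. At level $k\ge1$, to \emph{reset} means to replace $q$ by the current gap and pass to level $k-1$. Put $D=d_k\tau^{1/3}$ and $L=L_0D^2$, and proceed as follows.
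\begin{itemize}
\item If $D<D_2$ or $z\ge D$, reset at once.
\item Otherwise keep $q$, and invest $u_t=q\chi_D(z_{t-})u_*$ for the time $\iota\wedge L$, where $\iota$ is the exit time of $z_t$ from $(0,D)$. If $z_t$ exits at $0$, stop all activity. If it exits at the top, reset. If $\iota>L$, apply the level $k$ rule again with time $\tau-L$ left.
\end{itemize}
In the second case, \eqref{ellbound} gives
\begin{equation}\label{short}
L/\tau=L_0d_k^3/D\le3\beta L_0/D_2\le\delta,\qquad L\ge L_0D_2^2 .
\end{equation}
So each step fits in the time left, and the number of steps is bounded. Started at level $j$ with $q=z=1$ and $\tau=T$, the rule uses at most $j$ treaties before closing. Each reset multiplies $q$ by at most $1+\ell_1T^{1/3}+\bar y$. The resulting strategy therefore belongs to $\cU_n$.

Let $J_k(\tau,z)=e^{\gamma\tau-z}\E[(G_T^+)^2]/q^2$ under the level $k$ rule. By scaling, it does not depend on $q$. Put $N=\sup_{z>0}z^2e^{1-3\delta z}$, and choose $C_3$ such that
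\[
Ne^{D_2-C_3}\le1,\qquad MNe^{\beta L_0-C_3}\le\tfrac12 .
\]
We prove that, for all $\tau,z>0$,
\begin{equation}\label{ind}
J_k(\tau,z)\le H_k(\tau):=\exp\big\{kC_3-(1-3\delta)\ell_k\tau^{1/3}\big\}.
\end{equation}
The proof is by induction on $k$ and, for fixed $k$, on $\lfloor\tau/(L_0D_2^2)\rfloor$.

For $k=0$ we have $J_0\le z^2e^{-z}\le1$. For $k\ge1$, a reset from $(\tau,z)$ gives the normalized loss
\begin{equation}\label{reset}
z^2e^{1-z}J_{k-1}(\tau,1)\le Ne^{-(1-3\delta)z}H_{k-1}(\tau).
\end{equation}
Also
\begin{equation}\label{HH}
H_{k-1}(\tau)=e^{(1-3\delta)D-C_3}H_k(\tau).
\end{equation}
These two relations prove \eqref{ind} when $D<D_2$ or $z\ge D$.

In the remaining case, \eqref{ell} and \eqref{short} give
\[
\ell_k\big(\tau^{1/3}-(\tau-L)^{1/3}\big)\le\frac{\ell_kL}{3(\tau-L)^{2/3}}\le\frac{\beta L_0}{1-\delta}.
\]
As $(1-3\delta)/(1-\delta)\le1-2\delta$, it follows that
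\begin{equation}\label{shift}
H_i(\tau-t)\le e^{(1-2\delta)\beta L_0}H_i(\tau)\qquad(0\le t\le L,\ i\le k).
\end{equation}
Paths that exit at $0$ have no loss. So the strong Markov property gives
\begin{align*}
e^zJ_k(\tau,z)={}&\E\big[e^{z_L+\gamma L}J_k(\tau-L,z_L);\ \iota>L\big]\\
&+\E\big[e^{z_\iota+\gamma\iota}\,z_\iota^2e^{1-z_\iota}J_{k-1}(\tau-\iota,1);\ \iota\le L,\ z_\iota\ge D\big].
\end{align*}
By Lemma~\ref{strip},
\[
\E[e^{z_L+\gamma L};\,\iota>L]\le Me^{z-(1-\delta)\beta L_0},\qquad
\E[e^{z_\iota+\gamma\iota};\,\iota\le L]\le Me^z .
\]
The induction hypothesis and \eqref{reset}--\eqref{shift} now yield
\[
J_k(\tau,z)\le\big(Me^{-\delta\beta L_0}+MNe^{\beta L_0-C_3}\big)H_k(\tau)\le H_k(\tau).
\]
This proves \eqref{ind}. Taking $(k,\tau,z)=(j,T,1)$, we obtain
\[
\log Y_n\ge\gamma T+(1-3\delta)\ell_jT^{1/3}-jC_3-1 .
\]
Since $\delta$ can be arbitrarily small, \eqref{ellbound} gives the stated bound.
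\end{proof}

\section{Link to the classical MV problem}\label{link}

Shi and Xu~\cite{SX} show that $Y(\cU)=\widehat Y(\cU)$. We examine this identity for $\cU_n$ and for treaties that follow a calendar. Given deterministic dates $0=t_0<\dots<t_n=T$, let $\mathcal S_n\subset\cU_n$ consist of the strategies whose retention on $(t_{i-1},t_i]$ is an $\mathcal F_{t_{i-1}}$-measurable variable $q_i\ge0$. Stocks are still traded continuously.

\begin{theorem}\label{compare}
\textup{(a)} In the general model of Section~\ref{fm}, the MMV and MV problems over $\cU_n$ have the same value for every $n$. In particular, Theorem~\ref{main} also holds for $\widehat Y(\cU_n)$.

\textup{(b)} Consider the constant case with $r=0$, and suppose that $\Pi=\R^m$ or $m=1$. For every choice of the dates,
\begin{gather*}
e^{\gamma T}\le Y(\mathcal S_n)\le Y_n,\\
e^{\kappa T}\le\widehat Y(\mathcal S_n)\le e^{\kappa T}(1+\kappa_IT/n)^n .
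\end{gather*}
Consequently, as $T\to\infty$ with $1\le n=o(T)$,
\[
\frac1T\log\frac{Y(\mathcal S_n)}{\widehat Y(\mathcal S_n)}\longrightarrow(I-\kappa/2)^+ .
\]
\end{theorem}

\begin{proof}
(a) We use the stopping argument familiar from continuous markets; compare~\cite{SL,DS}. Stop a strategy when its gap first becomes nonpositive. Since there are no negative jumps, the gap is then exactly zero. The stopped strategy is in $\cU_n$, and its squared terminal gap is at most $(G_T^+)^2$. Hence $\widehat Y(\cU_n)\ge Y_n$. The reverse inequality is immediate, and Lemma~\ref{reduce} applies.

(b) The strategies in \eqref{pure} and \eqref{static} belong to $\mathcal S_n$, and those two estimates hold whatever the sign of $\kappa-2I$. They give both lower bounds. The inclusion $\mathcal S_n\subset\cU_n$ gives $Y(\mathcal S_n)\le Y_n$.

For the remaining bound, fix a strategy in $\mathcal S_n$. On $[t_{i-1},t_i]$, the process $K_t=G_t-bq_i(t_i-t)$ satisfies
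\[
\mathrm dK_t=-u_t'(\mu\dd t+\sigma\dd W_t)-q_i(\mathrm dU_t-b\dd t).
\]
Our assumption implies $|u'\mu|\le\sqrt\kappa\,|\sigma'u|$ on $\Pi$. So the drift of $K^2$ is at least $-\kappa K^2+\lambda\sigma_Y^2q_i^2$. With $\Delta_i=t_i-t_{i-1}$, It\^o's formula gives
\[
e^{\kappa\Delta_i}\E[G_{t_i}^2\mid\mathcal F_{t_{i-1}}]
\ge(G_{t_{i-1}}-bq_i\Delta_i)^2+\lambda\sigma_Y^2q_i^2\Delta_i
\ge\frac{G_{t_{i-1}}^2}{1+\kappa_I\Delta_i},
\]
where the last step minimizes over $q_i\in\R$. Iterate, and use $\prod_i(1+\kappa_I\Delta_i)\le(1+\kappa_IT/n)^n$. The limit follows from these bounds and Theorem~\ref{main}.
\end{proof}

Thus, under the assumptions of (b) with $\kappa<2I$, the MMV gain on a calendar of $o(T)$ dates exceeds the MV gain by an exponential factor. This happens although wealth jumps only downward, exactly as in~\cite{SX}.

\section{Concluding remarks}\label{conc}

We have measured how much the solution of~\cite{SX} depends on continuous revision of the retention. With $o(T)$ treaties, no strategy achieves a growth rate above $\max\{\kappa,\kappa/2+I\}$, even if the market coefficients are random and react to the claims. Constant coefficients with zero interest attain this bound. For them, the unrestricted value sees only two moments of the claims, whereas the threshold $\kappa=2I$ depends on their moment generating function. By \eqref{gap}, the results for $r=0$ also apply to any deterministic interest rate if treaties are indexed so that $hq$, rather than $q$, stays constant.

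Three questions remain open in the constant case. We have not found the exact growth rate when $n$ is proportional to $T$. For $r=0$, $n=1$ and $\kappa<2I$, we have $\ell_0=0$, so we know only that the correction to $\gamma T$ is $o(T^{1/3})$. Finally, our proofs use the boundedness of the claims, and we do not know which tail condition preserves the constants $\ell_k$.

\end{document}
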